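\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmq}[thm]{Remark}

\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\PP}{\mathbb P}
\newcommand{\SX}{\mathcal S_{\mathcal X}(k)}
\newcommand{\SN}{\mathcal S_{\mathcal X_n}(k)}

\begin{document}

\title{Stability of {\it k-}means with learned metrics via test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Groisman, Jonckheere, Serres and Sued on the stability of Fr\'echet $k$-means under measured Gromov--Hausdorff convergence. One continuous test function, independent of the approximating spaces, rules out a whole neighborhood of a given non-optimal set of centers, and finitely many such neighborhoods suffice. The argument uses no Wasserstein distance, no joint continuity of the cost and no expansion of $p$-th powers, and it is valid for every $p>0$. We also remove the finiteness assumption from the companion theorem on Voronoi clusters. As an application, we obtain an exponential bound for i.i.d.\ samples with a learned distance.
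\end{abstract}

\maketitle

\section{Introduction}

Data are often clustered with a distance that has itself been computed from the data. Isomap \cite{Isomap}, diffusion distances \cite{CL} and Fermat distances \cite{Fermat} are familiar examples. When $k$-means is run with such a distance, three things change with the sample size: the measure, the metric and the set of admissible centers. A consistency proof has to control all of them.

For a known metric the theory is classical. Ziezold \cite{Ziezold} treated one center, Pollard \cite{Pollard81} treated $k$ centers in Euclidean space, and Lember \cite{Lember} and Jaffe \cite{Jaffe} worked in more general metric spaces. A common method is to prove first that the costs converge in a sense stronger than pointwise. This can be done with Wasserstein estimates \cite{Pollard82,GL,LP}, with joint continuity in the centers and the measure \cite{Jaffe}, or with $\Gamma$-convergence and epi-convergence \cite{Thorpe,Schotz}.

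Recently, Groisman, Jonckheere, Serres and Sued \cite[Theorem 2.1]{GJSS} allowed the whole space to vary in the measured Gromov--Hausdorff (mGH) sense. Their proof, the only one we know of, follows this method. It upgrades weak convergence to Wasserstein convergence. It then applies a joint continuity lemma from \cite{Jaffe} along a convergent subsequence of minimizers and along a sequence of competitors. Finally, it compares the costs in the different spaces by means of a uniform diameter bound and a Taylor estimate for $t\mapsto t^p$.

We show here that these three steps can be dropped, because there is no need to prove that any sequence of costs converges. If a set of centers $T$ is strictly better than $S$, it remains better after all distances to $T$ are slightly lengthened and all distances to $S$ are slightly shortened. This says that one continuous function has a positive integral, a property that weak convergence preserves by definition. The slack absorbs at once the motion of the centers and the distortion of the metric.

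Excluding neighborhoods of bad parameters by an envelope and then taking a finite cover is the scheme of Wald's consistency proof for maximum likelihood \cite{Wald}. Our observation is that the envelope can also absorb the change of space. From the proof in \cite{GJSS} we keep the compactness of the space of centers and the lifting of a competitor to the approximating spaces.

Section \ref{sec:main} contains the proof for the centers, followed by the result for the clusters. Section \ref{sec:app} applies the same test functions to random samples.

\section{Main results and proofs}\label{sec:main}

This section is deterministic and self-contained. The notation follows \cite{GJSS}.

\subsection{Convergence of the centers}

A map $h\colon(\YY,d_\YY)\to(\XX,d)$ is an \emph{$\varepsilon$-isometry} when
\[
|d_\YY(y,y')-d(h(y),h(y'))|<\varepsilon\quad(y,y'\in\YY),
\qquad d(x,h(\YY))<\varepsilon\quad(x\in\XX).
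\]
All our spaces are compact and carry Borel probability measures. We say that $\mathcal X_n=(\XX_n,d_n,\mu_n)$ converges to $\mathcal X=(\XX,d,\mu)$ in the mGH sense, \emph{along the maps} $h_n\colon\XX_n\to\XX$, if these are Borel $\varepsilon_n$-isometries with $\varepsilon_n\to0$ and $(h_n)_\#\mu_n\to\mu$ weakly. The last condition means that
\begin{equation}\label{weak}
\int g\circ h_n\,d\mu_n\longrightarrow\int g\,d\mu
\qquad\text{for every continuous } g\colon\XX\to\mathbb R.
\end{equation}

Fix an integer $k\ge1$ and an exponent $p>0$. Write $C_k(\XX)$ for the family of nonempty subsets of $\XX$ with at most $k$ points, equipped with the Hausdorff distance
\[
d_H(A,B)=\max\Big\{\max_{a\in A}d(a,B),\ \max_{b\in B}d(b,A)\Big\}.
\]
This space is compact, being a continuous image of $\XX^k$. The triangle inequality gives
\begin{equation}\label{triangle}
|d(y,A)-d(y,B)|\le d_H(A,B)\qquad(y\in\XX).
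\end{equation}
The \emph{$k$-means} of $\mathcal X$ are the minimizers in $C_k(\XX)$ of the cost
\[
\Phi_\XX(S,\mu)=\int d(y,S)^p\,\mu(dy),
\]
and $\SX$ denotes the family of all of them. For the fixed measure $\mu$, the cost is continuous in $S$ by \eqref{triangle} and dominated convergence, so $\SX$ is nonempty and compact. The same definitions apply to $\mathcal X_n$.

\begin{thm}[{\cite[Theorem 2.1]{GJSS} for $p\ge1$}]\label{thm:centers}
Suppose that $\mathcal X_n$ converges to $\mathcal X$ in the mGH sense along $(h_n)$. For all $k\ge1$ and $p>0$,
\begin{equation}\label{conclusion}
\lim_{n\to\infty}\ \sup_{S_n\in\SN}\ \min_{S\in\SX}d_H(h_n(S_n),S)=0.
\end{equation}
\end{thm}

In words, for large $n$ every optimal set of centers of $\mathcal X_n$ is sent close to an optimal set of centers of $\mathcal X$. Neither uniqueness nor full support is assumed. We write a supremum because $h_n$ need not be continuous.

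\begin{proof}
Taking minima in the definition of an $\varepsilon_n$-isometry shows that $d_n(x,A)$ and $d(h_n(x),h_n(A))$ differ by at most $\varepsilon_n$. Hence, by \eqref{triangle},
\begin{equation}\label{compare}
|d_n(x,A)-d(h_n(x),B)|\le\varepsilon_n+d_H(h_n(A),B)
\end{equation}
for all $x\in\XX_n$, $A\in C_k(\XX_n)$ and $B\in C_k(\XX)$.

\emph{Step 1. One test function excludes one ball.} Let $T\in\SX$ and $S\in C_k(\XX)\setminus\SX$. With $t_+=\max\{t,0\}$, consider the continuous function
\[
g(y)=\big(d(y,S)-2r\big)_+^p-\big(d(y,T)+2r\big)^p .
\]
For $r=0$ its integral is $\Phi_\XX(S,\mu)-\Phi_\XX(T,\mu)>0$. By dominated convergence we can fix $r>0$ for which $\int g\,d\mu$ is still positive. By \eqref{weak}, all large $n$ satisfy
\begin{equation}\label{test}
\varepsilon_n\le r\qquad\text{and}\qquad\int g\circ h_n\,d\mu_n>0.
\end{equation}
For such an $n$, choose for each $t\in T$ a point of $\XX_n$ whose image is at distance less than $r$ from $t$. These points form a set $T_n\in C_k(\XX_n)$ with $d_H(h_n(T_n),T)<r$. If $A\in C_k(\XX_n)$ satisfies $d_H(h_n(A),S)<r$, then \eqref{compare} gives, for every $x\in\XX_n$,
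\[
d_n(x,A)\ge\big(d(h_n(x),S)-2r\big)_+,\qquad d_n(x,T_n)\le d(h_n(x),T)+2r .
\]
Raising to the power $p$, subtracting and integrating, we obtain
\[
\Phi_{\XX_n}(A,\mu_n)-\Phi_{\XX_n}(T_n,\mu_n)\ge\int g\circ h_n\,d\mu_n>0,
\]
so $A$ is not optimal. Thus, whenever \eqref{test} holds, the open ball of center $S$ and radius $r$ in $C_k(\XX)$ contains no $h_n(S_n)$ with $S_n\in\SN$.

\emph{Step 2. Finitely many balls suffice.} Given $\eta>0$, the elements of $C_k(\XX)$ at distance at least $\eta$ from $\SX$ form a compact set $K_\eta$. Each of them is the center of a ball from Step 1, so finitely many of these balls cover $K_\eta$. For all large $n$, therefore, no $h_n(S_n)$ with $S_n\in\SN$ lies in $K_\eta$. This proves \eqref{conclusion}.
\end{proof}

\begin{rmq}
We used only that $t\mapsto t^p$ is continuous and nondecreasing on $[0,\infty)$. The same proof therefore applies to any loss with these two properties, such as the Huber loss or a truncated square. It also applies to sets whose cost in $\mathcal X_n$ is within $\delta_n\to0$ of the minimum, since the integral in \eqref{test} eventually exceeds $\delta_n$.
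\end{rmq}

\subsection{Convergence of the clusters}

Reem \cite{Reem} studied how Voronoi cells in normed spaces respond to a perturbation of their centers. Under mGH convergence, stability of the clusters is proved in \cite[Theorem 2.7]{GJSS} when $\SX$ is finite, through two lemmas on enlarged cells. That assumption excludes, for example, the circle with its uniform measure, where every rotation of an optimal set is optimal. We use the limiting argument behind \cite[Lemma 2.9]{GJSS}, but let the centers converge before choosing the target cell. This makes both the enlarged cells and the finiteness assumption unnecessary.

For $a\in S\in C_k(\XX)$, the Voronoi cell of $a$ is
\[
V(a,S)=\{y\in\XX: d(y,a)\le d(y,S)\}.
\]
We write $V_n(a,S_n)$ for cells in $(\XX_n,d_n)$. Let $\mathcal U$ be the family of all cells $V(a,S)$ with $a\in S\in\SX$. Let $\mathcal U_n$ be the family of all sets of either of the forms
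\[
V\big(h_n(a),h_n(S_n)\big)\qquad\text{or}\qquad h_n\big(V_n(a,S_n)\big),\qquad a\in S_n\in\SN.
\]
Sets of the first form are those considered in \cite{GJSS}. Sets of the second form are the images of the clusters computed with $d_n$.

\begin{thm}\label{thm:clusters}
Under the assumptions of Theorem \ref{thm:centers},
\[
\lim_{n\to\infty}\ \sup_{U\in\mathcal U_n}\ \inf_{W\in\mathcal U}\ \sup_{v\in U}d(v,W)=0.
\]
\end{thm}

\begin{proof}
Suppose not. Then there are $\eta>0$ and, along a subsequence, sets $U_n\in\mathcal U_n$ such that $\sup_{v\in U_n}d(v,W)>\eta$ for every $W\in\mathcal U$. Let $U_n$ come from $a_n\in S_n\in\SN$. We have
\begin{equation}\label{cell}
d(v,h_n(a_n))\le d(v,h_n(S_n))+2\varepsilon_n\qquad(v\in U_n).
\end{equation}
For the first form this follows from the definition of a cell. For the second, write $v=h_n(x)$ with $d_n(x,a_n)\le d_n(x,S_n)$, and note that applying $h_n$ changes each side by at most $\varepsilon_n$.

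Along a further subsequence, $h_n(S_n)\to S$ in $C_k(\XX)$ and $h_n(a_n)\to a$ in $\XX$. Then $a\in S$ by \eqref{triangle}, and $S$ belongs to the closed set $\SX$ by Theorem \ref{thm:centers}. Hence $W=V(a,S)$ belongs to $\mathcal U$, and we can pick $v_n\in U_n$ with $d(v_n,W)>\eta$. A limit point $v$ of $(v_n)$ satisfies $d(v,W)\ge\eta$. But passing to the limit in \eqref{cell} gives $d(v,a)\le d(v,S)$, that is, $v\in W$. This is a contradiction.
\end{proof}

\section{Applications}\label{sec:app}

Theorems \ref{thm:centers} and \ref{thm:clusters} can be used wherever their counterparts are invoked in \cite[Section 3]{GJSS}. We add one consequence of the proof itself: for a given accuracy, it examines the measure through finitely many functions, all determined by the limit space.

\subsection{Distances learned from i.i.d.\ samples}

Let $X_1,X_2,\dots$ be independent with law $\mu$ on the compact space $(\XX,d)$. Put $\XX_n=\{X_1,\dots,X_n\}$ and $\mu_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$. Let $d_n$ be a metric on $\XX_n$ whose values $d_n(X_i,X_j)$ are random variables, with arbitrary dependence on the sample. The errors in the space and in the centers are
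\[
e_n=\max\Big\{\max_{x,x'\in\XX_n}|d_n(x,x')-d(x,x')|,\ \max_{y\in\XX}d(y,\XX_n)\Big\},
\qquad
\Delta_n=\max_{S_n\in\SN}\ \min_{S\in\SX}d_H(S_n,S).
\]
For a known metric, a large deviation bound for $k$-means was obtained by Jaffe \cite[Theorem 1.3 of the first version]{Jaffe}. The next statement allows a learned metric. Its last assertion recovers the consistency result of \cite[Section 3.1]{GJSS}.

\begin{prop}
For every $\eta>0$ there are $r,c>0$ and an integer $m$, depending only on $\mathcal X$, $k$, $p$ and $\eta$, such that
\[
\PP(\Delta_n\ge\eta,\ e_n<r)\le m\exp(-cn)\qquad\text{for all }n\ge1.
\]
In particular, if $e_n\to0$ almost surely, then $\Delta_n\to0$ almost surely.
\end{prop}

\begin{proof}
If $K_\eta$ is empty, then $\Delta_n<\eta$ always. Otherwise, let $g_1,\dots,g_m$ and $r_1,\dots,r_m$ be the test functions and radii of the finite cover in the proof of Theorem \ref{thm:centers}. Set
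\[
r=\min_j r_j>0,\qquad \gamma=\min_j\int g_j\,d\mu>0,\qquad M=\max_j\|g_j\|_\infty .
\]
When $e_n<r$, the inclusion $\XX_n\subset\XX$ is an $r$-isometry. If in addition $\sum_{i=1}^n g_j(X_i)>0$ for every $j$, then \eqref{test} holds for every ball of the cover, and so $\Delta_n<\eta$.

By Hoeffding's inequality \cite{Hoeffding}, a sum of $n$ i.i.d.\ variables with values in $[-M,M]$ and mean at least $\gamma$ is nonpositive with probability at most $\exp(-n\gamma^2/(2M^2))$. A union bound over $j$ gives the estimate with $c=\gamma^2/(2M^2)$. The last assertion follows from the Borel--Cantelli lemma, applied with $\eta=1,\frac12,\frac13,\dots$
\end{proof}

\end{document}
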